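# Trees versus Thresholds for Real-Valued Classes: The Optimal Quasi-Polynomial Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learnability of a real-valued class is governed by its sequential fat-shattering dimension. The obstruction to minimax equilibria is measured by its fat-threshold dimension. For binary classes, the first is at most polynomial in the second. For real-valued classes, the best published bound is exponential.

We show that the answer depends on the ratio $R$ between the margin of the tree and the margin of the thresholds. If threshold patterns have length at most $k$, the largest depth of a shattered tree is $2^{\Theta(k)}$ for $2\le R<3$, and
$$2^{(\log k)^{1+\Theta(1/R)}}$$
for every fixed $R\ge5$. In particular, no fixed ratio gives a polynomial bound. When the ordinary fat-shattering dimension at a finer scale is also at most $k$, we determine the exponent of $\log k$ exactly: it is $1+1/r$ throughout $2r+1<R<2r+3$, for every integer $r\ge1$. Finally, a polynomial bound holds when $R=k^{\Omega(1)}$. Consequently, polynomial growth of the fat-threshold dimension implies regret $T^{1-\Omega(1)}$ in online regression.

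## 1 Introduction

Two configurations control non-parametric online learning and the solution of infinite games. The first is a *shattered tree*. Its largest depth is the Littlestone dimension of a binary class, or the sequential fat-shattering dimension of a real-valued class, and it characterizes online learnability [RST15]. The second is a *threshold pattern*, or *ladder*, which is a copy of the game in which the player naming the larger number wins. Excluding long ladders guarantees approximate equilibria [HLM21, DG22], and Assos, Attias, Dagan, Daskalakis and Fishelson [AADDF23] showed how to find them with best-response oracles. Their guarantees use both parameters.

A ladder of length $2^d$ contains a tree of depth $d$, by binary search. The converse is the difficult direction. For binary classes it is due to Shelah [She90], and Hodges [Hod81] gave an exponential bound, which entered learning theory through [ALMM19]. A recent preprint [Poly26] shows that threshold dimension $k$ forces Littlestone dimension $O(k^6)$.

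For real-valued classes, each configuration has a margin: $\gamma$ for the tree and $\delta$ for the ladder. Following Jung, Kim and Tewari [JKT20], Daskalakis and Golowich [DG22] proved a doubly exponential bound, which is the one used in [AADDF23]. Conant and Terry [CT26] improved it to $4^{k+1}$ for $\gamma\ge2\delta$, and showed that the factor $2$ is necessary for any bound at all.

**Goal 1.** *How deep can a tree of margin $\gamma$ be, if all ladders of margin $\delta$ have length at most $k$? Does the polynomial bound for binary classes survive?*

Table 1 summarizes our answer, which is proved in Theorems 3.1 and 4.1. The exponential bound cannot be improved below ratio $3$. For larger ratios the answer becomes quasi-polynomial, with an exponent that decreases to $1$ but never reaches it. A polynomial bound requires $\gamma/\delta=\Omega(\log\log k)$.

| Ratio $R=\gamma/\delta$ | Lower bound on $\log(\text{depth})$ | Upper bound on $\log(\text{depth})$ |
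|---|---|---|
| $2\le R<3$ | $\Omega(k)$ | $O(k)$ [CT26] |
| fixed $R\ge5$ | $(\log k)^{1+\Omega(1/R)}$ | $(\log k)^{1+O(1/R)}$ |
| $2r+1<R<2r+3$, assuming $(\ast)$ | $\Omega\big((\log k)^{1+1/r}/(\log\log k)^{1/r}\big)$ | $O\big(r(\log k)^{1+1/r}\big)$ |
| $R=\Theta(\log\log k)$ | $\Omega(\log k)$ | $O(\log k\log\log k)$ |
| $R=k^{\Omega(1)}$ | $\Omega(\log k)$ | $O(\log k)$ |

*Table 1. The worst-case depth. Assumption $(\ast)$ is that the ordinary fat-shattering dimension at scale $(\gamma-(2r+1)\delta)/(2r)$ is at most $k$. The other rows concern all classes. The last two lower bounds are trivial.*

Without $(\ast)$, we obtain the exponent $1+1/r$ only for $R\ge4r+1$. Thus for unrestricted classes we determine the constant in $\Theta(1/R)$ within an asymptotic factor of two, and we leave the range $3\le R<5$ unresolved.

In non-parametric problems, dimensions typically grow as a power of the inverse margin. An exponential conversion then gives regret only $T/(\log T)^{\Omega(1)}$.

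**Goal 2.** *Does polynomial growth of the fat-threshold dimension imply a polynomial rate of online learning?*

No comparison at a fixed ratio of margins is polynomial. Nevertheless, Corollary 5.2 gives a positive answer by letting the ratio grow.

For the upper bounds, we place several disjoint gaps inside the margin of the tree and build a ladder across each. Ladders from two parts of the tree can be concatenated after discarding the nodes whose values fall in the gap. If this is too expensive at every gap, the distribution of values has a doubly exponentially decaying tail, and the outermost gap can be used almost for free. The lower bound realizes this tail.

Splitting nodes by their values is related to the type trees of Malliaris and Shelah [MS14]. Multiplying the lengths of several ladders parallels the product of clique and independence numbers used by Erdős and Hajnal [EH89]. We use a prediction rule of Alon, Hanneke, Holzman and Moran [AHHM21]. The lower bounds use random colorings [Erd47] and lexicographic products, both standard in Ramsey theory.

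## 2 Preliminaries

We write $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Trees.** In a tree of depth $d$, a *leaf* is a string $\sigma\in\{0,1\}^d$ and a *node* is a binary string $v$ of length less than $d$. The *level* of $v$ is $|v|+1$. The prefix relation is $\preceq$.

**Dimensions.** Let $\mathcal F$ be a class of real-valued functions.

- $\operatorname{sfat}(\mathcal F,\gamma)$ is the largest $d$ admitting points $x_v$, numbers $\theta_v$ and functions $f_\sigma\in\mathcal F$ with $f_\sigma(x_v)\ge\theta_v+\gamma$ if $v1\preceq\sigma$, and $f_\sigma(x_v)\le\theta_v$ if $v0\preceq\sigma$.
- $\operatorname{fat}(\mathcal F,\gamma)$ is defined in the same way, with $x_v,\theta_v$ depending only on the level.
- $\operatorname{lad}(\mathcal F,\delta)$ is the largest length of sequences $f_i\in\mathcal F$, $x_i$, $\theta_i$ with $f_i(x_j)\ge\theta_j+\delta$ for $i\le j$, and $f_i(x_j)\le\theta_j$ for $i>j$.
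- $\operatorname{fattr}(\mathcal F,\delta)$, the fat-threshold dimension of [AADDF23], additionally requires all $\theta_j$ to be equal.

We state our results for $\operatorname{lad}$, as in [CT26]. Clearly $\operatorname{fat}\le\operatorname{lad}$ and $\operatorname{fattr}\le\operatorname{lad}$ at the same scale. For $[0,1]$-valued classes, all thresholds of a ladder except possibly the last lie in $[0,1]$. Grouping them into intervals of length $\eta$ gives
$$\operatorname{lad}(\mathcal F,\delta+\eta)\le1+\lceil1/\eta\rceil\operatorname{fattr}(\mathcal F,\delta).\tag{1}$$
So the results transfer to $\operatorname{fattr}$ with an arbitrarily small change of margin.

**Weights on nodes.** For a nonempty set $V$ of leaves, let $V_v=\{\sigma\in V:v\preceq\sigma\}$. Let $\operatorname{Br}(V)$ be the set of nodes for which both $V_{v0}$ and $V_{v1}$ are nonempty. With $h_2$ the binary entropy, define a measure on $\operatorname{Br}(V)$ by
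$$\nu_V(v)=\frac{|V_v|}{|V|}\,h_2\!\left(\frac{|V_{v1}|}{|V_v|}\right).$$
By the chain rule, its total mass is $\log|V|$. The next two lemmas are proved in Appendix A.

**Lemma 2.1.**

(a) *Partition $V$ into at most $K$ parts, and choose a part $A$ with probability $|A|/|V|$. Then $\mathbb E\,\nu_A(v)\le\nu_V(v)$ for every $v$, and $\mathbb E\log|A|\ge\log|V|-\log K$.*

(b) *Let $U\subseteq V$ have size at least $(1-\beta)|V|$, where $0\le\beta<1$, and let $N$ be a set of nodes. There is a nonempty $W\subseteq U$ with $\operatorname{Br}(W)\subseteq N$ and*
$$\log|W|\ge\nu_V(N)-\beta\log|V|-1.$$

A family $\mathcal G\subseteq\{0,1,*\}^s$ *shatters* a set of coordinates if it realizes every binary pattern on that set.

**Lemma 2.2 (following [AHHM21]).** *Suppose $\mathcal G$ shatters no set of size greater than $m$. There is a deterministic rule that predicts a bit for each coordinate from the preceding coordinates, and makes at most $m\log(s+1)$ errors on each member of $\mathcal G$. A prediction at a $*$ is never an error.*

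## 3 Extracting ladders from trees

**Theorem 3.1.** *Let $r\ge1$ and $k,m\ge2$ be integers. Suppose $\operatorname{lad}(\mathcal F,\delta)\le k$ and $\operatorname{fat}(\mathcal F,\epsilon)\le m$. If $\gamma\ge(2r+1)\delta+2r\epsilon$, then*
$$\operatorname{sfat}(\mathcal F,\gamma)\le m^C\,2^{Cr(\log k)^{1+1/r}}.$$
*In particular, taking $\epsilon=\delta$ and $m=k$, every class with $\operatorname{lad}(\mathcal F,\delta)\le k$ satisfies*
$$\operatorname{sfat}(\mathcal F,(4r+1)\delta)\le2^{Cr(\log k)^{1+1/r}}.$$

### 3.1 The splitting step

Fix an integer $q\ge3$ and a shattered tree of depth $d\ge1$ and margin $\gamma\ge q\delta+(q-1)\epsilon$. Assume the two dimension bounds of the theorem. Put
$$\varphi(\sigma,v)=f_\sigma(x_v)-\theta_v,\qquad a_j=(j-1)(\delta+\epsilon)\quad(j\in[q]).$$
Say that $\sigma$ is *$j$-high* at $v$ if $\varphi(\sigma,v)\ge a_j+\delta$, and *$j$-low* if $\varphi(\sigma,v)\le a_j$. A leaf extending $v1$ is $j$-high at $v$ for every $j$. A leaf extending $v0$ is $j$-low at $v$ for every $j$.

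A *$j$-sequence in $V$* is a finite sequence of elements of $V\cup\operatorname{Br}(V)$ in which each leaf is $j$-high at all nodes before it and $j$-low at all nodes after it. Its *value* is the number of adjacent pairs consisting of one leaf and one node. Let $M_j(V)$ be the largest value.

The function $M_j$ is monotone under inclusion, and $M_j(V)\ge1$ when $|V|\ge2$. Deleting elements, we can make any sequence alternate between leaves and nodes without changing its value. An alternating sequence of value $M$, read backwards, contains a ladder of length $\lfloor M/2\rfloor$. Hence
$$M_j(V)\le2k+1,\tag{2}$$
and some optimal sequence has at most $k+1$ leaves and $k+1$ nodes.

We say that $W$ has *share* $\rho$ in $V$ if it is a nonempty proper subset with $\log|W|\ge\rho\log|V|$. For a measure $\mu$ on $[q]$, we write $\mu(<a)$ and $\mu(>b)$ for its tails.

**Lemma 3.2.** *Let $0<\eta<1$ and $n_0=(qkm\log(2d)/\eta)^C$. If $\log|V|\ge n_0$, there are probability measures $\mu,\mu'$ on $[q]$ with the following properties, which also hold with $\mu,\mu'$ exchanged.*

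(i) *For every interval $[a,b]\subseteq[q]$, there are $W$ of share $\mu(<a)-\eta$ and $W'$ of share $\mu'(>b)-\eta$ such that*
$$M_j(V)\ge M_j(W)+M_j(W')\qquad(a\le j\le b).$$

(ii) *For every $j$, there is $W$ of share $\mu(<j)-\eta$ with $M_j(V)\ge M_j(W)+1$. The same holds with $\mu(>j)$ in place of $\mu(<j)$.*

**Proof.** Put $n=\log|V|$, $Q=q(k+1)$ and $\beta=\eta/(6Q)$.

*Step 1: reserve two nodes.* Follow the larger child from the root. The smaller children along this path contain all but one leaf of $V$. So some node has at least $|V|/(2d)$ leaves of $V$ under each child. Pass to its $1$-child and repeat, this time passing to a $0$-child. We obtain $y_1,y_0\in\operatorname{Br}(V)$ and $V^\circ\subsetneq V$ such that all leaves of $V^\circ$ extend both $y_11$ and $y_00$, and
$$\log|V^\circ|\ge n-2\log(2d).$$

*Step 2: cluster the leaves.* Call a label $\ell\in[q]$ *valid* for $(\sigma,v)$ if $\sigma$ is $j$-high at $v$ for all $j<\ell$, and $j$-low at $v$ for all $j>\ell$.

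For $b\in[q-1]$, let $\chi_b(\sigma,v)$ be $0$ if $\varphi(\sigma,v)\le a_b+\delta$, be $1$ if $\varphi(\sigma,v)\ge a_{b+1}$, and be $*$ otherwise. The two cutoffs differ by $\epsilon$, so this family shatters no set of more than $m$ nodes.

Given predictions for all $\chi_b(\sigma,v)$, let $\ell$ be the first $b$ with prediction $0$, or $q$ if there is none. If no prediction is an error, then $\ell$ is valid. Indeed, $\varphi(\sigma,v)>a_{\ell-1}+\delta$ when $\ell>1$, and $\varphi(\sigma,v)<a_{\ell+1}$ when $\ell<q$.

Choose $s$, polynomial in $qm/\beta$, with $qm\log(s+1)/s\le\beta^2/4$. Sample $s$ nodes independently from the normalization of $\nu_{V^\circ}$, and a uniform position $t\in[s]$. For a leaf $\sigma$ and a node $v$, replace the $t$-th sample by $v$ and apply Lemma 2.2 to each $\chi_b$. Let $g_\sigma(v)$ be the label obtained from the predictions at position $t$. By averaging, we can fix $t$ and the other samples so that
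$$\mathbb E_{\sigma\in V^\circ}\,\nu_{V^\circ}\{v:g_\sigma(v)\text{ is invalid for }(\sigma,v)\}\le\beta^2n/4.$$
The function $g_\sigma$ depends on $\sigma$ through at most $qs$ ternary values. Partition $V^\circ$ accordingly into at most $3^{qs}$ parts, and write $g_A$ for the common function of a part $A$.

*Step 3: choose two parts.* Draw parts $A,B$ independently, with probabilities proportional to their sizes. They may coincide. Let
$$e(A,B)=\mathbb E_{\sigma\in A}\,\nu_B\{v:g_A(v)\text{ is invalid for }(\sigma,v)\}.$$
By Lemma 2.1(a), the expectation of
$$e(A,B)+e(B,A)+(n-\log|A|)+(n-\log|B|)$$
is at most $\beta^2n/2+4qs+4\log(2d)$. This is at most $\beta^2n$ by the choice of $n_0$. Fix $A,B$ for which each of the four nonnegative terms is at most $\beta^2n$.

Let $\mu$ be the law of $g_A(v)$ under normalized $\nu_B$, and $\mu'$ the law of $g_B(v)$ under normalized $\nu_A$. The roles of $A$ and $B$ are symmetric.

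*Step 4: prove (i).* Let $U'\subseteq A$ consist of the leaves $\sigma$ for which $g_A$ is invalid on $\nu_B$-mass at most $\beta n$. Let $N'$ consist of the nodes $v$ for which $g_B(v)>b$ and this label is invalid for at most a $\beta$ fraction of $B$. Markov's inequality gives
$$|U'|\ge(1-\beta)|A|,\qquad \nu_A(N')\ge(\mu'(>b)-\beta^2-\beta)n.$$
Lemma 2.1(b) gives $W'\subseteq U'$ of share $\mu'(>b)-\eta$ in $V$, with $\operatorname{Br}(W')\subseteq N'$.

For each $j\in[a,b]$, fix an optimal alternating $j$-sequence in $W'$. Together these use at most $Q$ leaves and $Q$ nodes. Let $U\subseteq B$ consist of the leaves for which $g_B$ is valid at all these nodes. Let $N$ consist of the nodes at which $g_A$ is less than $a$ and is valid for all these leaves. Then
$$|U|\ge(1-Q\beta)|B|,\qquad \nu_B(N)\ge(\mu(<a)-\beta^2-Q\beta)n.$$
Lemma 2.1(b) gives $W\subseteq U$ of share $\mu(<a)-\eta$ in $V$, with $\operatorname{Br}(W)\subseteq N$.

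For $j\in[a,b]$, follow the fixed sequence in $W'$ by an optimal $j$-sequence in $W$. Leaves of the second sequence are $j$-high at nodes of the first. Leaves of the first are $j$-low at nodes of the second. The concatenation is therefore a $j$-sequence, proving (i).

*Step 5: prove (ii).* Fix $\sigma\in U'$. Apply Lemma 2.1(b) to $B$ and the nodes at which $g_A$ is less than $j$ and valid for $\sigma$. This gives $W$ of the required share. Prepend $y_1,\sigma$ to an optimal $j$-sequence in $W$. For the other tail, use the nodes with valid label greater than $j$, and append $\sigma,y_0$. ∎

### 3.2 Proof of Theorem 3.1

Take
$$q=2r+1,\quad X=(2k+2)^q,\quad L=1+(\log X)^{1/r},\quad \eta=\frac1{4X}.$$
With $n_0$ from Lemma 3.2, define
$$P(V)=\prod_{j=1}^qM_j(V),\qquad Y(V)=\min\left\{X,\left(\frac{\log|V|}{n_0}\right)^{1/L}\right\}.$$
We prove $P(V)\ge Y(V)$ by induction on $|V|$. This is immediate when $\log|V|\le n_0$. Otherwise apply Lemma 3.2.

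By induction, a subset $W$ of share $\rho\in[0,1]$ has $P(W)\ge\rho^{1/L}Y(V)$. By monotonicity of the other factors, part (i) at any one index gives $P(V)\ge P(W)+P(W')$. Similarly, part (ii) gives $P(V)\ge P(W)+1$.

Set $z_0=1/2$ and $z_{i+1}=z_i^L+2\eta$. All these numbers are at most $1/2$, so $z_{i+1}\le\max\{z_i^{L-1},4\eta\}$. It follows that
$$z_r\le\max\{2^{-(L-1)^r},4\eta\}=1/X.$$

First try part (i) at the middle index $r+1$. If both shares are at least $2^{-L}$, each subset contributes at least $Y(V)/2$, and we are done. Otherwise one of the two tails is less than $2^{-L}+\eta$. The statement of Lemma 3.2 is symmetric under reversing $[q]$, so assume it is the upper tail. Then, for $i=1$, one of the two measures, which we name $\mu$, satisfies
$$\mu(<r+1+i)-\eta\ge1-z_i.\tag{3}$$

Suppose (3) holds with $i<r$, and try part (i) at index $r+1+i$. If $\mu'(>r+1+i)-\eta\ge z_i^L$, then
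$$P(V)\ge\big((1-z_i)^{1/L}+z_i\big)Y(V)\ge Y(V).$$
Otherwise $\mu'$ satisfies (3) with $i+1$, and we exchange the names of the measures.

If we reach $i=r$, part (ii) at index $q$ gives
$$P(V)\ge(1-1/X)Y(V)+1\ge Y(V).$$
This completes the induction.

By (2), $P(V)<X$. Taking $V=\{0,1\}^d$ therefore gives $d<n_0X^L$. Here $\log X=O(r\log k)$ and $L=O((\log k)^{1/r})$, with absolute constants. The only dependence of $n_0$ on $d$ is the factor $(\log 2d)^C=O(\sqrt d)$. Dividing by $\sqrt d$ and squaring proves the theorem. ∎

## 4 Deep trees without long ladders

**Theorem 4.1.** *Let $0<\gamma\le1$ and $\delta>0$, and let $k$ be an integer exceeding an absolute constant. In each case below, there is a finite $[0,1]$-valued class $\mathcal F$ with $\operatorname{lad}(\mathcal F,\delta)\le k$, with $\operatorname{fat}(\mathcal F,\epsilon)\le k$ for all $\epsilon>0$, and with the stated depth.*

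(a) *If $\gamma<3\delta$, then $\operatorname{sfat}(\mathcal F,\gamma)\ge\lfloor2^{(k-7)/8}\rfloor$.*

(b) *If $\gamma<(2r+3)\delta$ for an integer $r\ge1$, then*
$$\operatorname{sfat}(\mathcal F,\gamma)\ge k^{\,c(\log k/\log\log k)^{1/r}}.$$

### 4.1 Classes defined by tables

A *table* assigns a value $t(a,i)\in[q]$ to each pair $1\le a<i\le d$. For a leaf $\sigma$ and a node $v$ of level $i$, define
$$\varphi(\sigma,v)=\begin{cases}(q+1)\sigma_i&\text{if }v\preceq\sigma,\\ t(a,i)&\text{if $v$ and $\sigma$ first disagree at position }a.\end{cases}$$
The class consists of the functions $\gamma\varphi(\sigma,\cdot)/(q+1)$ on the nodes. It shatters a tree of depth $d$ with margin $\gamma$.

The restriction of such a function to $m$ nodes is determined by the edge through which $\sigma$ leaves the union of their paths. There are at most $md+1$ such edges. Hence
$$\operatorname{fat}(\mathcal F,\epsilon)\le2\log d+3\qquad\text{for all }\epsilon>0.\tag{4}$$

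A *$j$-ladder of size $m$* is a sequence $\sigma_0,v_1,\sigma_1,\ldots,v_m,\sigma_m$ with $\varphi(\sigma_a,v_b)>j$ for $b\le a$, and $\varphi(\sigma_a,v_b)<j$ for $b>a$. Any subset of its nodes defines a subladder: keep $\sigma_0$ and the leaf following each retained node. Let $m_j$ be the largest size of a $j$-ladder.

If $\gamma<(q+1)\delta$, two values of $\varphi$ whose rescalings differ by at least $\delta$ have an integer strictly between them. Grouping the points of a ladder, except the last, by this integer gives
$$\operatorname{lad}(\mathcal F,\delta)\le1+\sum_{j=1}^qm_j.\tag{5}$$
Replacing $t$ by $q+1-t$ exchanges $m_j$ and $m_{q+1-j}$, as one sees by complementing all strings and reversing the ladder. Our random tables will be invariant under this reflection.

**Lemma 4.2.** *A $q$-ladder of size $m$ determines positions*
$$c_0\le i_1<c_1\le i_2<\cdots<c_{m-1}\le i_m$$
*such that, for $a<b$, the value $\varphi(\sigma_a,v_b)$ is $t(c_a,i_b)$ if $c_a<i_b$, and is $0$ otherwise.*

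**Proof.** A value exceeds $q$ exactly when $v1\preceq\sigma$. So every $v_b1$ is a prefix of $\sigma_m$. Let $i_b$ be the level of $v_b$, and let $c_a$ be the first disagreement between $\sigma_a$ and $\sigma_m$. Then $i_b<c_a$ exactly when $b\le a$. Both assertions follow. ∎

**Proof of Theorem 4.1(a).** Take $q=2$, $d=\lfloor2^{(k-7)/8}\rfloor$ and a uniformly random table. By Lemma 4.2, a $2$-ladder of size $m$ requires $t(c_a,i_b)=1$ on the $\binom m2$ distinct pairs with $b\ge a+2$. The probability that one exists is at most $d^{2m}2^{-\binom m2}$. This is at most $1/8$ for $m=\lceil4\log d\rceil+3$. By reflection, some table has $m_1,m_2\le4\log d+3$. Now apply (4) and (5). ∎

The *fork* of a ladder of positive size is the first position at which its leaves do not all agree. Passing to a subladder cannot decrease the fork. We ignore subladders of size zero below.

**Lemma 4.3.** *Consider a $j$-ladder with fork $a$.*

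(a) *Every node has level at least $a$, and agrees with the leaves before position $a$. If its level is $i>a$, then $t(a,i)\ne j$.*

(b) *Let $I$ be an interval of positions that contains $a$ and lies before all node levels. Suppose the values $t(c,i)$, for $c\in I$ and node levels $i$, are all at most $j$ or all at least $j$. Deleting one node and one leaf then moves the fork past $I$.*

**Proof.** A node violating the first assertion of (a) would have the same value on $\sigma_0$ and $\sigma_m$. A node of level $i>a$ first disagrees with some leaf at $a$, so $t(a,i)$ occurs in the ladder.

For (b), suppose the values are at most $j$. The leaves $\sigma_1,\ldots,\sigma_m$ have values greater than $j$ at $v_1$, so they all agree with $v_1$ through $I$. Delete $\sigma_0,v_1$. In the other case, $\sigma_0,\ldots,\sigma_{m-1}$ agree with $v_m$ through $I$. Delete $v_m,\sigma_m$. ∎

### 4.2 Construction

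Let $s$ be a sufficiently large integer, and put
$$q=2r+2,\quad\lambda=\ln\ln s,\quad H=\lfloor(\ln s/\lambda)^{1/r}\rfloor,\quad d=s^H.$$
Assume for now that $H\ge2$, so that $r\le\log\ln s$. Define
$$p_e=\exp(-H^e\lambda)\quad(1\le e<r),\qquad p_0=\frac12-\sum_{e=1}^{r-1}p_e\ge\frac14.$$
The table is built in three stages.

1. Independently for $x<y$ in $[s]$, choose $\tau(x,y)\in\{2,\ldots,q-1\}$. Each of the values $r+2+e$ and $r+1-e$ has probability $p_e$, for $0\le e<r$.
2. Identify $[d]$ with $[s]^H$ in lexicographic order. Set $t_0(a,i)=\tau(x,y)$, where $x,y$ are the first differing digits of $a,i$.
3. Put each pair $a<i$ in a set $\Gamma$ independently with probability $1/s$. Obtain $t$ from $t_0$ by changing $q-1$ to $q$, and $2$ to $1$, on the pairs in $\Gamma$.

A *block of height $h$* consists of the positions sharing their first $H-h$ digits. If $h\ge1$, it has $s$ *children*, which are blocks of height $h-1$.

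### 4.3 Proof of Theorem 4.1(b)

We show that, with positive probability, every $m_j$ is at most $s^C$. By reflection it suffices to treat $j\ge r+2$, with total failure probability $o(1)$.

**The indices $r+2\le j\le q-1$.** Write $j=r+2+e$ and set
$$u=\lceil3\ln s/p_e\rceil,\qquad w=\left\lceil\frac{6\ln s}{H^{e+1}\lambda}\right\rceil.$$
Then
$$w\le u,\qquad \ln(3u)=O(H^e\lambda),\qquad w+1\le\frac{8\ln s}{H^{e+1}\lambda}.\tag{6}$$
A *rectangle of side $n$* is a product of two $n$-element sets, the first lying entirely before the second. We require three properties.

- **(P1)** Every rectangle of side $u$ in $[s]$ has an entry with $\tau=j$.
- **(P2)** No rectangle of side $w$ in $[s]$ has $\tau>j$ throughout.
- **(P3)** No rectangle of side $3H$ in $[d]$ is contained in $\Gamma$.

Their failure probabilities are at most $s^{2u}\exp(-p_eu^2)$, $s^{2w}(2p_{e+1})^{w^2}$ and $s^{6H^2-9H^2}$, respectively. Property (P2) is automatic when $e=r-1$. Each bound is at most $1/s$, so we may assume the properties for all these $j$.

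Note that $t(a,i)\ge j$ exactly when $t_0(a,i)\ge j$. Consider a $j$-ladder whose node levels lie in a block $B$. The positions before $B$ form at most $sH$ intervals on which $t_0(c,i)$ is constant in both $c$ and $i\in B$. By Lemma 4.3(b), deleting at most $sH$ nodes moves the fork into $B$. If $B$ is a single position, all remaining nodes then coincide by Lemma 4.3(a). Thus
$$\text{a $j$-ladder has at most $sH+1$ nodes on any one level.}\tag{7}$$

Suppose now that $B$ has positive height. A *descent* is a subladder whose levels lie in one child of $B$. A *turn* is a subladder, together with a position $a$ in a child $B'$, such that:

- $a$ is at or after the fork of the original ladder;
- the fork of the subladder is after $B'$;
- $t(a,i)>j$ for all its node levels $i$.

**Claim.** *After discarding at most $sH+2u$ nodes, the remaining nodes can be partitioned into at most $2u$ descents and $u$ turns.*

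First move the fork into $B$. Then repeat the following for $u$ rounds, or until no node remains. Let $a$ be the current fork and $B'$ the child containing it. The nodes with levels in $B'$ form a descent. Divide the later nodes into two groups, according to whether $t_0(a,i)\ge j$ or $t_0(a,i)<j$. These values do not change as $a$ ranges over $B'$. By Lemma 4.3(b), deleting at most one node from each group moves its fork past $B'$. By Lemma 4.3(a), applied to the current ladder, the first group is a turn. Continue with the second group.

After $u$ rounds, the remaining nodes have $\tau$-value less than $j$ against $u$ distinct earlier children. By (P1), they occupy fewer than $u$ children, and each of these gives a descent. This proves the claim.

Apply the claim recursively, starting with $B=[d]$. A turn keeps its block, and a descent passes to the child. At height zero, stop and use (7). We limit the number of turns as follows.

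*If $j\le q-2$*, then $t(a,i)>j$ implies $t_0(a,i)>j$. Consecutive turns use distinct children. After $w$ consecutive turns, (P2) confines the nodes to fewer than $w$ children, and we split directly into descents. The recursion has depth at most $H(w+1)$.

*If $j=q-1$*, then $t(a,i)>j$ implies $(a,i)\in\Gamma$. The positions of the turns increase along every branch of the recursion. After $3H$ turns in total, (P3) confines the nodes to fewer than $3H$ levels, and we stop and use (7). The recursion has depth at most $4H$. In this case $e=r-1$.

The branching factor is at most $3u$. In both cases, (6) and $H^r\lambda\le\ln s$ show that the depth times $\ln(3u)$ is $O(\ln s)$. So the recursion has $s^{O(1)}$ vertices. Each discards, or stops with, $s^{O(1)}$ nodes. Therefore $m_j\le s^C$.

**The index $q$.** The preceding argument also applies with $\Gamma=\varnothing$. So the $(q-1)$-ladders for $t_0$ have size at most $s^C$. Fix $t_0$, and put $K=\lfloor s^C\rfloor+2$ and $m=s^2K^2+1$.

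Suppose $t$ has a $q$-ladder of size $m$, and take its positions from Lemma 4.2. Call a pair $a<b$ in $[m]$ *exposed* if $c_a<i_b$ and $t_0(c_a,i_b)=q-1$. Every $K$ indices contain an exposed pair, since otherwise they would give a $(q-1)$-ladder of size $K-1$ for $t_0$. By double counting, there are at least $\binom m2/\binom K2\ge ms^2$ exposed pairs.

The corresponding pairs $(c_a,i_b)$ are distinct. None belongs to $\Gamma$, because the value $q$ cannot occur in a $q$-ladder. A union bound over the sequences of positions bounds the probability of this event by
$$d^{2m}(1-1/s)^{ms^2}\le\exp\big(2m(\ln s)^2-ms\big)=o(1).$$

**Choice of parameters.** By (4) and (5), we obtain a class with ladder and fat-shattering dimensions at most $s^{C}$, and with depth $s^H$. Take $s=\lfloor k^{1/C}\rfloor$. Then $H=\Omega((\log k/\log\log k)^{1/r})$ with an absolute constant, as required.

If this choice gives $H<2$, then $(\log k/\log\log k)^{1/r}=O(1)$. In that case the cube $\{0,\gamma\}^{k-1}$ proves the theorem, for small enough $c$. ∎

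## 5 Polynomial rates in online learning and games

**Theorem 5.1.** *For every integer $\kappa\ge1$, there is $C_\kappa$ such that the following holds. If $\operatorname{lad}(\mathcal F,\delta)\le k$ with $k\ge2$, then*
$$\operatorname{sfat}(\mathcal F,24k^{1/\kappa}\delta)\le k^{C_\kappa}.$$

**Corollary 5.2.** *Let $\mathcal F$ be $[0,1]$-valued, with $\operatorname{fattr}(\mathcal F,\delta)=O(\delta^{-p})$ as $\delta\to0$. There are $C_p,c_p>0$, depending only on $p$, such that $\operatorname{sfat}(\mathcal F,\gamma)=O(\gamma^{-C_p})$ and the minimax regret of agnostic online regression with absolute loss is $O(T^{1-c_p})$.*

The regret statement is information-theoretic: the learner is not restricted to an ERM oracle. There is also a consequence for oracle algorithms. For a game $G$ with $N$ players, [AADDF23] compute an $O(\epsilon)$-coarse correlated equilibrium with $\exp(O(N\epsilon^{-3}\operatorname{sfat}(G,\epsilon/C)))$ best-response calls. If the players' payoff classes satisfy the hypothesis of Corollary 5.2, this is $\exp(N\operatorname{poly}(1/\epsilon))$. Substituting the bound of [CT26] instead gives a double exponential.

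**Proof of Theorem 5.1.** Put $X=2k+2$, and let $q$ be the least power of $4$ with $q^\kappa\ge X$. Then $2q-1\le24k^{1/\kappa}$, so Section 3.1 applies with $\epsilon=\delta$ and $m=k$. Set
$$\omega=4^{-\kappa-1},\qquad z_i=\omega^{2i+2},\qquad \eta=\omega^2q^{-2\kappa-2}/4.$$
Choose $\alpha\in(0,1/4]$, depending only on $\kappa$, with $(1+\omega)(z_1/2)^\alpha\ge1$. Let $Y(V)=\min\{X,(\log|V|/n_0)^\alpha\}$.

We prove by induction on $|V|$ that every interval $J\subseteq[q]$ of length $t=4^h$ satisfies
$$\sum_{j\in J}M_j(V)\ge t^{\kappa+1}q^{-\kappa}Y(V)=:S.\tag{8}$$
This is immediate if $t=1$ or $\log|V|\le n_0$. Otherwise apply Lemma 3.2. By induction, a subset of share $\rho$ contributes at least $\rho^\alpha S$ on $J$, and at least $\omega^i\rho^\alpha S$ on any interval of length $t/4^i$. Also $4\eta\le z_h$.

Let $J_1$ be the second quarter of $J$, and try part (i) on $J_1$. If both shares are at least $z_1/2$, count one subset on $J$ and the other on $J_1$. Their total is at least $(1+\omega)(z_1/2)^\alpha S\ge S$.

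Otherwise one tail is less than $z_1/2+\eta$. There are at least $t/4$ indices of $J$ on each side of $J_1$, so we may assume it is the upper tail. Directly after $J_1$, place consecutive intervals $J_i$ of length $t/4^i$, for $2\le i\le h$, followed by one index $j^*$. These use at most $t/4$ indices. For $i=1$, one of the measures satisfies
$$\mu(\le\max J_i)-\eta\ge1-z_i.\tag{9}$$

Given (9) with $i<h$, try part (i) on $J_{i+1}$. If the other share is at least $z_{i+1}/2$, the total is at least
$$\big(1-z_i+\omega^{i+1}(z_{i+1}/2)^\alpha\big)S\ge S,$$
because $(z_{i+1}/2)^\alpha\ge\omega^{(2i+5)/4}\ge\omega^{i+1}$. Otherwise the other measure satisfies (9) with $i+1$.

If we reach $i=h$, part (ii) at $j^*$ gives a total of at least $(1-z_h)S+1$. This is at least $S$, since $z_hS\le X/q^\kappa\le1$. This proves (8).

Take $J=[q]$ and $V=\{0,1\}^d$. By (2), $Y(V)<X$, so $d<n_0X^{1/\alpha}$. Absorbing the power of $\log(2d)$ as before gives $d\le k^{C_\kappa}$. ∎

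**Proof of Corollary 5.2.** By (1), $\operatorname{lad}(\mathcal F,\delta)=O(\delta^{-p-1})$. Apply Theorem 5.1 with $\kappa=\lceil2p+2\rceil$. Its tree margin is $O(\sqrt\delta)$. Taking $\delta$ to be a small multiple of $\gamma^2$ gives the dimension bound.

By [RST15], for every $\gamma\in(0,1]$ the minimax regret is
$$O\Big(\gamma T+\sqrt{T\operatorname{sfat}(\mathcal F,\gamma)\log(2eT/\gamma)}\Big).$$
Take $\gamma=T^{-1/(C_p+3)}$. ∎

## A Deferred proofs

**Proof of Lemma 2.1.** For (a), the map $(x,y)\mapsto(x+y)h_2(y/(x+y))$ is concave. Apply Jensen's inequality to $(|A_{v0}|,|A_{v1}|)/|A|$, whose expectation is $(|V_{v0}|,|V_{v1}|)/|V|$. Moreover, $\log|V|-\mathbb E\log|A|$ is the entropy of the partition, which is at most $\log K$.

For (b), apply (a) to the nonempty parts among $U$ and $V\setminus U$. The differences $\nu_V(v)-\mathbb E\nu_A(v)$ are nonnegative and sum to at most $1$. Hence
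$$\nu_V(N)\le\nu_U(N)+\beta\log|V|+1.$$
It remains to find $W\subseteq U$ with $\operatorname{Br}(W)\subseteq N$ and $\log|W|\ge\nu_U(N)$. We use induction on $|U|$, the case of one leaf being trivial.

Let $v$ be the longest common prefix of $U$, and put $p=|U_{v1}|/|U|$. Then
$$\nu_U(N)=h_2(p)\mathbf1[v\in N]+(1-p)\nu_{U_{v0}}(N)+p\nu_{U_{v1}}(N).$$
Obtain $W_0,W_1$ in the two children by induction. If $v\notin N$, take the larger. If $v\in N$, take their union, and use
$$\log(|W_0|+|W_1|)\ge h_2(p)+(1-p)\log|W_0|+p\log|W_1|.$$
This holds because the right side is the entropy of a distribution on the union. ∎

**Proof of Lemma 2.2.** Let $S(\mathcal G')$ count the sets shattered by $\mathcal G'$, with $S(\varnothing)=0$. Let $\mathcal G'_0,\mathcal G'_1$ be the subfamilies taking the values $0,1$ at coordinate $t$. A set shattered by either subfamily omits $t$ and is shattered by $\mathcal G'$. If both subfamilies shatter it, then $\mathcal G'$ also shatters its union with $\{t\}$. Thus
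$$S(\mathcal G'_0)+S(\mathcal G'_1)\le S(\mathcal G').$$
Maintain the subfamily consistent with the preceding coordinates, and predict the bit with the larger value of $S$. Each error at least halves $S$. Initially $S\le(s+1)^m$, and it always remains at least $1$. ∎
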